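# STATISTICAL PROGRAMMING WITH PROPORTIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $n\ge 2$ persons are to fill $n$ jobs and that the productivity $c_{ij}$ of person $i$ in job $j$ is known only through an observation $W_{ij}$. Votaw [14] compared two procedures. "Programming by estimation" selects the assignment with the largest observed sum, and "purely random programming" selects each assignment with probability $1/n!$. Let $Z$ and $S$ be the respective *true* total productivities. He proved that $Z$ is stochastically at least as large as $S$ when the joint distribution of the differences $W_{ij}-c_{ij}$ is continuous and exchangeable.

He also showed that this can fail when the error is proportional to the quantity measured. If $n=2$ and the observations are independent and exponential with means $c_{11}=20$, $c_{12}=c_{21}=10$, $c_{22}=1$, then $E(Z)$ is about $20.467$, whereas $E(S)=20.5$. The loss is less than one part in six hundred, but the example raises a question. *When errors are proportional, how much worse can it be to use the observations than to ignore them?*

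We assume that $W_{ij}=c_{ij}Y_{ij}$, where the $c_{ij}$ are non-negative and the $Y_{ij}$ are positive and exchangeable. Under these assumptions the question has an exact answer. Programming by estimation is stochastically at least as good as purely random programming *after $n-1$ worthless jobs have been added to the list*. In particular,

$$E(Z)\ge \frac{n}{2n-1}\,E(S), \tag{1}$$

and for every $n$ this constant is the best possible. For independent exponential errors, as in Votaw's example, the largest relative loss has order exactly $1/\log n$ as $n\to\infty$. These results are proved in Section 3.

In the transportation problem with unit supplies and demands, the $c_{ij}$ are costs and the observed sum is minimized. With additive errors a change of sign reduces this to the assignment problem. With proportional errors it does not, and another argument is needed. In Section 4 we prove, under the same assumptions as for (1), that the expected true cost is at most $7E(S)$ for every $n$. The best constant lies between $2n/(n+1)$ and $7$; we determine it only for $n=2$. Section 5 gives the sharp form of (1) for arrays of any dimension.

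The literature on random costs has concentrated on the *observed* optimum (see [5], [13]), whereas our concern is the true value of the program selected. That value is known to be poor in some problems with unequal error variances (see [2], [7], [9]), the main comparison there being with an optimal rule or an oracle. Apart from [14], the closest antecedent of (1) is the Caro–Wei bound for independent sets in graphs, in its weighted form [12] and with Boppana's proof by random ordering (see [1], [4]). That proof produces a good set, namely the local maxima of the ordering. We show that a programmer who sees only the products $c_{ij}Y_{ij}$ does at least as well as the local maxima of the unobserved errors, *at every sample point*. We know of no earlier bound of this kind for either problem.

**2. Proportional Errors.** A *partial assignment* is a set of cells $e=(i,j)$, no two in the same row or column. It is an *assignment* if it has $n$ cells. Every partial assignment is contained in an assignment. For an array $(a_e)$ and a set $A$ of cells, write $a(A)=\sum_{e\in A}a_e$. Throughout the paper

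$$W_e=c_eY_e,\qquad c_e\ge 0,\qquad Y_e>0, \tag{2}$$

where the constants $c_e$ are not all zero and the joint distribution of the $Y_e$ is unchanged by every permutation of the cells. Independence, continuity and the existence of moments are not assumed unless stated.

Let $M$ be an assignment maximizing $W(M)$ and let $M'$ be one minimizing it, ties being settled by any measurable rule. Put

$$Z=c(M),\qquad Z'=c(M').$$

A purely random assignment contains a given cell with probability $1/n$, so that

$$E(S)=\frac1n\sum_e c_e. \tag{3}$$

List the $N=n^2$ cells as $e_1,\dots,e_N$ in non-decreasing order of $Y_e$, breaking ties at random. The words "earlier" and "later" refer to this list. Write

$$y_r=Y_{e_r},\qquad H_r=\{e_1,\dots,e_r\},\qquad H_0=\emptyset .$$

By exchangeability the list is uniformly distributed over all $N!$ orders and is independent of $(y_1,\dots,y_N)$.

We pass from observed sums to true sums by a summation by parts, of the kind used in the theory of the greedy algorithm [6].

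LEMMA 1: *If $A$ and $A'$ are sets of cells such that $W(A\cap H_r)\le W(A'\cap H_r)$ for $r=1,\dots,N$, then $c(A)\le c(A')$.*

PROOF: Interpret $1/y_{N+1}$ as $0$. Since $c_{e_r}=W_{e_r}/y_r$, every set $A$ satisfies

$$c(A)=\sum_{r=1}^N\Big(\frac1{y_r}-\frac1{y_{r+1}}\Big)W(A\cap H_r),$$

and the coefficients are non-negative. ∎

Several examples will use the lognormal errors

$$Y_e=\exp(\sigma X_e-\sigma^2/2), \tag{4}$$

where $\sigma>0$ and the $X_e$ are independent standard normal variables. The observations are then independent and unbiased. The order of the cells does not depend on $\sigma$, and $Y_f/Y_e\to\infty$ as $\sigma\to\infty$ whenever $f$ is later than $e$.

The examples contain zero entries only for convenience. When the errors are independent and continuous, two assignments with equal observed sums almost surely contain the same cells with $c_e>0$. By dominated convergence $E(Z)$ and $E(Z')$ are then continuous in $c$, so the zeros can be replaced by small positive numbers.

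**3. Comparison with Purely Random Programming in the Assignment Problem.** Add to the $n$ jobs $n-1$ dummy jobs in which everyone has productivity $0$. Place the $n$ persons in $n$ distinct jobs among these $2n-1$, all placements being equally likely, and let $S^*$ be the total productivity. Define

$$G(s)=\Pr(Z\le s),\qquad F^*(s)=\Pr(S^*\le s).$$

THEOREM 1: *Under the assumptions of Section 2,*

$$G(s)\le F^*(s)\qquad(-\infty<s<\infty), \tag{5}$$

*and consequently* (1) *holds. For no $n$ can the constant in* (1) *be increased, even if the errors are restricted to the family* (4).

PROOF: Call a cell a *peak* if it is later than all other cells in its row and column. The set $P$ of peaks is a partial assignment. If a peak lies in $H_r$, then so do its whole row and column. Hence

$$(M\setminus H_r)\cup(P\cap H_r)$$

is a partial assignment. Because the observations are non-negative, its observed sum is at most $W(M)$. Thus $W(P\cap H_r)\le W(M\cap H_r)$ for every $r$, and Lemma 1 gives

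$$Z\ge c(P) \tag{6}$$

at every sample point.

We next find the distribution of $P$. Let $\{g_1,\dots,g_k\}$ be a partial assignment, and let $R_h$ be the union of the rows and columns of $g_1,\dots,g_h$. This set has $h(2n-h)$ cells. The cells $g_1,\dots,g_k$ are all peaks, and occur in that order in the list, if and only if $g_h$ is the last cell of $R_h$ for each $h$. These $k$ events are independent, since conditioning on those with index greater than $h$ leaves the order within $R_h$ uniform. Summing over the $k!$ orders, we obtain

$$\Pr(g_1,\dots,g_k\in P)=k!\prod_{h=1}^k\frac1{h(2n-h)}=\frac1{(2n-1)(2n-2)\cdots(2n-k)}. \tag{7}$$

This is also the probability that the random placement in $2n-1$ jobs uses $g_1,\dots,g_k$. For a set of cells that is not a partial assignment, both probabilities vanish. By inclusion and exclusion, $P$ has the same distribution as the set of non-dummy cells used by the placement. Hence $c(P)$ is distributed as $S^*$, and (5) follows from (6). Since $E(S^*)=\sum_e c_e/(2n-1)$, formula (3) gives (1).

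For the last assertion, let $c_{11}=1$, let $c_f=\epsilon>0$ in the other $2n-2$ cells of the first row and column, and let all remaining entries be $0$. If $(1,1)\in M$, then $W(M)=Y_{11}$, so that $Y_{11}\ge\epsilon Y_f$ for each of those $2n-2$ cells. Under (4) the probability that all these inequalities hold tends to $1/(2n-1)$ as $\sigma\to\infty$. If $(1,1)\notin M$, then $Z=2\epsilon$. As $E(S)\ge1/n$,

$$\limsup_{\sigma\to\infty}\frac{E(Z)}{E(S)}\le\frac n{2n-1}+2n\epsilon ,$$

and $\epsilon$ is arbitrary. ∎

It follows, on comparing means, that (5) would be false with fewer than $n-1$ dummy jobs.

The theorem also gives a direct comparison of the tails of $Z$ and $S$:

$$\Pr(Z>s/2)\ge\tfrac12\Pr(S>s). \tag{8}$$

To see this, let $K$ be the number of real jobs filled in the random placement. By symmetry, $S^*$ is distributed as the sum over $K$ randomly chosen cells of an independent purely random assignment. The number $n-K$ of dummy jobs filled is distributed as the number filled among $n-1$ specified real jobs, so it is stochastically no larger than $K$. Thus $S$ is a sum of two terms, each stochastically no larger than $S^*$. Therefore $\Pr(S>s)\le2\Pr(S^*>s/2)$, and (8) follows from (5).

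Unbiasedness and independence cannot take the place of exchangeability. In the last example let $\epsilon<1$ and let $Y_f=1$ for $f\ne(1,1)$. Let $Y_{11}$ equal $\epsilon$ with probability $1-\epsilon$, its other value being chosen to make the mean $1$. Then $E(Z)\le3\epsilon$, while $E(S)\ge1/n$.

We now return to the exponential distribution of Votaw's example. Let $\rho_n$ be the infimum of $E(Z)/E(S)$ over all non-zero, non-negative $n\times n$ arrays $c$ when the $Y_e$ are independent and exponential with mean $1$. Logarithms are natural.

THEOREM 2: *For all sufficiently large $n$,*

$$\frac{10^{-4}}{\log n}\le1-\rho_n\le\frac2{\log n}. \tag{9}$$

*The second inequality holds for every $n\ge2$.*

PROOF: Let $L$ be the almost surely unique assignment maximizing $Y(L)$. The largest of $h$ independent unit exponentials has mean $1+\frac12+\cdots+\frac1h>\log h$. Letting the rows choose their best remaining columns in turn, as in [8], shows that

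$$E\,Y(L)\ge\log n!\ge n(\log n-1).$$

By symmetry $E(Y_e1_{\{e\in L\}})$ is the same for all cells, so

$$E\,W(M)\ge E\,W(L)\ge(\log n-1)E(S).$$

On the other hand,

$$W(M)\le Z\log n+\sum_ec_e(Y_e-\log n)^+,$$

and the last sum has mean $\sum_ec_e/n=E(S)$. Hence $E(Z)\log n\ge(\log n-2)E(S)$, which is the second inequality in (9).

For the first inequality, put

$$k=\lfloor n/20\rfloor,\qquad \nu=n-2k,\qquad\delta=\frac1{10\log n},\qquad a=\frac1{2+\delta}.$$

Let $c_{ij}$ be $2+\delta$, $1$ or $0$ according as both, one or neither of $i,j$ is at most $k$. An assignment having $t$ cells in the leading $k\times k$ block has true sum $2k+\delta t$. In particular, $E(S)=2k+\delta k^2/n\le 3k$.

Fix a cell $e=(i,j)$ of the block. Delete its row and column, and choose an assignment $L_e$ of largest observed sum in the remaining array. At least $\nu$ cells of $L_e$ have both indices greater than $k$. Choose $\nu$ of them, and let $I$ and $J$ be their sets of rows and columns. All these choices are to depend only on the remaining array. Consequently

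$$V=\max_{j'\in J}Y_{ij'},\qquad V'=\max_{i'\in I}Y_{i'j}$$

and $Y_e$ are independent, and each of $V,V'$ is distributed as the largest of $\nu$ unit exponentials.

If $e\in M$, then $W(M)=W(L_e)+(2+\delta)Y_e$. Remove from $L_e$ the $\nu$ chosen cells, whose observations are $0$, and insert the two cells at which $V$ and $V'$ are attained. The result is a partial assignment with observed sum $W(L_e)+V+V'$. Therefore

$$\Pr(e\in M)\le\Pr\{Y_e\ge a(V+V')\}=\{E\exp(-aV)\}^2.$$

For $0\le x\le1$ we have $\Pr\{\exp(-V)>x\}=(1-x)^\nu\le\exp(-\nu x)$. Hence $E\exp(-aV)\le\Gamma(1+a)\nu^{-a}$, and as $n\to\infty$,

$$n\Pr(e\in M)\le\Gamma(1+a)^2\,\frac n\nu\,\nu^{\delta/(2+\delta)}\longrightarrow\frac\pi4\cdot\frac{10}9\cdot\exp(1/20)<0.92.$$

For large $n$ it follows that $E(S)-E(Z)\ge0.08\,\delta k^2/n$, and so

$$1-\rho_n\ge\frac{0.08\,\delta k}{3n}\ge\frac{10^{-4}}{\log n}.\qquad∎$$

**4. Comparison in the Transportation Problem.** Now regard $c_{ij}$ as the cost of shipping a unit from origin $i$ to destination $j$. As noted in [14], a shipper with no data can secure the cost $E(S)$ by sending $1/n$ along every route. We ask by what factor $E(Z')$ can exceed it.

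Completing a partial assignment may now be expensive, so the peaks are of no use. In their place we use the following set. Let $W^{(r)}$ be the array obtained from $W$ by replacing the entries in $H_r$ by zero, and let $\Phi_r$ be its smallest assignment sum. Then

$$0\le\Phi_{r-1}-\Phi_r\le W_{e_r}. \tag{10}$$

Call $e_r$ *critical* if $\Phi_r<\Phi_{r-1}$, and let $D$ be the set of critical cells. Unlike $P$, this set depends on $c$. Nevertheless, no choice of $c$ makes a particular cell likely to belong to it.

LEMMA 2: *For every cell $e$, $\Pr(e\in D)\le7/n$.*

PROOF: We may suppose that $n\ge8$ and $e=(n,n)$. Put $m=n-1$. The first $m$ rows and columns form the *subarray*, and the $2m$ remaining cells other than $e$ form the *border*.

Fix $y_1,\dots,y_N$. Generate the order of the cells by independent labels $U_f$, uniform on $(0,1)$, the cell with the $r$th smallest label receiving the error $y_r$. Condition on $U_e=p$, and put $q=1-p$. Call a cell *free* if its label is less than $p$. The cells other than $e$ are free independently, each with probability $p$. If $e=e_r$, the free cells are exactly those of $H_{r-1}$.

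Let $L=\{(i,\pi(i)):i\le m\}$ be an assignment of the subarray with smallest $W^{(r-1)}$-sum, chosen by a fixed rule from the entries of $W^{(r-1)}$ in the subarray. If $e$ is critical, every assignment attaining $\Phi_r$ contains $e$, so that

$$W^{(r-1)}(L)=\Phi_r<\Phi_{r-1}.$$

An assignment of the full array consisting only of free cells and cells of $L$ has $W^{(r-1)}$-sum at most $W^{(r-1)}(L)$. Hence *no such assignment exists when $e$ is critical*.

Form a directed graph on $\{1,\dots,m\}$ with an arc $i\to i'$ whenever $(i,\pi(i'))$ is free. Call $i$ an *entrance* if $(n,\pi(i))$ is free and an *exit* if $(i,n)$ is free. Suppose that $i_1\to\cdots\to i_h$, with $h\ge1$, is a simple path from an entrance to an exit. Replacing the cells of $L$ in these rows by

$$(n,\pi(i_1)),\ (i_1,\pi(i_2)),\ \dots,\ (i_{h-1},\pi(i_h)),\ (i_h,n)$$

produces an assignment of the kind just described. Call a set of vertices *closed* if no arc leaves it. If $e$ is critical, the vertices reachable from the entrances thus form a closed set containing every entrance and no exit.

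The permutation $\pi$ depends on which cells are free. We deal with this, as is customary for random assignments (see [13, Section 10]), by a bound that covers all permutations at once. Let $\mathcal E$ be the event that the subarray contains a rectangle $I\times J$ with no free cell, where $|I|+|J|=m$ and $m/3\le|I|\le2m/3$. There are at most $4^m$ rectangles, and those in question have at least $2m^2/9$ cells. Thus

$$\Pr(\mathcal E\mid U_e=p)\le4^mq^{2m^2/9}. \tag{11}$$

Suppose that $\mathcal E$ does not occur. If $A$ is closed, the rectangle $A\times\pi(A^c)$ has no free cell. So $A$ is either *small* ($|A|<m/3$) or *large* ($|A|>2m/3$). Unions and intersections of closed sets are closed. The union of two small closed sets has fewer than $2m/3$ vertices, and hence is small. Similarly, the intersection of two large closed sets is large. By induction, the union $A_0$ of all small closed sets is small, and the intersection $A_1$ of all large closed sets is large.

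If in addition $e$ is critical, then either there is no entrance outside $A_0$, or there is no exit in $A_1$. Each alternative requires a certain set of at least $b=\lceil2m/3\rceil$ border cells to contain no free cell.

To estimate these probabilities, condition further on the labels in the subarray and on the *unordered set* of border labels. These determine the ranks of all cells of the subarray. Hence they determine $L$, the occurrence of $\mathcal E$, and the sets $A_0,A_1$. They also determine the number $T$ of free border cells. Given this information, the free border cells form a uniformly random $T$-element subset of the border. Outside $\mathcal E$, each alternative therefore has conditional probability at most

$$\binom{2m-b}{T}\Big/\binom{2m}{T}.$$

Since $T$ is binomial with parameters $2m$ and $p$, this ratio has mean $q^b\le q^{2m/3}$. Combining this with (11) and integrating over the label of $e$, we obtain

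$$\Pr(e\in D)\le\int_0^1\min\{1,\ 4^mq^{2m^2/9}+2q^{2m/3}\}\,dq. \tag{12}$$

Divide the range of integration at $q_0=2^{-9/m}$. Since $4^mq_0^{2m^2/9}=1$ and $q_0^{2m/3}=1/64$, the integral is at most

$$(1-q_0)+\frac1{1+2m^2/9}+\frac1{32(1+2m/3)}.$$

The inequality $1-\exp(-x)\le x/(1+x/2)$, valid for $x\ge0$, shows that the first term is at most $(9\log2)/n<6.24/n$. For $m\ge7$ the second and third terms are less than $0.68/n$ and $0.05/n$. The total is less than $7/n$, whatever the values of $y_1,\dots,y_N$. ∎

THEOREM 3: *Under the assumptions of Section 2,*

$$E(Z')\le7E(S). \tag{13}$$

*For no $n$ can the constant be replaced by a number less than $2n/(n+1)$, even if the errors are restricted to the family* (4).

PROOF: For every $r$,

$$\Phi_r\le W(M'\setminus H_r)=\Phi_0-W(M'\cap H_r).$$

Summing (10) over the critical cells of $H_r$ gives

$$W(M'\cap H_r)\le\Phi_0-\Phi_r\le W(D\cap H_r).$$

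By Lemma 1,

$$Z'\le c(D) \tag{14}$$

at every sample point. Now (13) follows from Lemma 2 and (3).

For the second assertion, let $c_{nn}=1$, let $c_{ii}=0$ for $i<n$, and let $c_{ij}=\epsilon>0$ for $i\ne j$. Use the errors (4). Draw an arc $i\to j$ for each off-diagonal cell $(i,j)$ earlier than $(n,n)$, and let $\mathcal Q$ be the event that no directed cycle passes through $n$. On $\mathcal Q$, every assignment avoiding $(n,n)$ contains an off-diagonal cell later than $(n,n)$. For sufficiently large $\sigma$ its observed sum therefore exceeds $Y_{nn}$, the observed sum of the diagonal. By Fatou's lemma,

$$\liminf_{\sigma\to\infty}E(Z')\ge\Pr(\mathcal Q).$$

We compute $\Pr(\mathcal Q)$ by McDiarmid's comparison of directed and undirected random graphs [10]. Split $n$ into a source, which keeps the outgoing arcs, and a sink, which keeps the incoming arcs. Use uniform labels as before, and condition on the label $p$ of $(n,n)$. Search for the sink from the source, testing only arcs from a reached vertex to an unreached one. No unordered pair is tested twice, and each test succeeds with probability $p$. The search thus has the same distribution as in an undirected graph.

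It follows that $\Pr(\mathcal Q)$ is the probability that, in a complete graph on $n+1$ vertices with independent uniform labels, the ends of a given edge are not joined by a path of edges with smaller labels. The edges having this property form the minimum spanning tree, so by symmetry

$$\Pr(\mathcal Q)=n\Big/\binom{n+1}2=\frac2{n+1}.$$

Since $E(S)\le1/n+n\epsilon$, the assertion follows on letting $\epsilon\to0$. ∎

When $n=2$, a cell cannot be critical if it is later than both cells of the assignment not containing it. Thus $\Pr(e\in D)\le2/3$, and (14) shows that the lower bound $4/3$ is the exact constant. We do not know whether $2n/(n+1)$ is exact for larger $n$.

**5. The Generalized Assignment Problem.** The last section of [14] treats an array with $B\ge2$ dimensions and $n$ layers in each. An assignment now consists of $n$ cells, no two agreeing in any coordinate. The sum is to be maximized, and purely random programming has mean $E(S)=\sum_ec_e/n^{B-1}$.

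It is convenient to be more general. Take any finite set of cells in which certain pairs are declared to *conflict*, and let $d_e$ be the number of other cells conflicting with $e$. Call a set *feasible* if it contains no conflicting pair. Let $M$ be a feasible set with largest observed sum, and put $Z=c(M)$.

THEOREM 4: *If* (2) *holds with exchangeable errors, then*

$$E(Z)\ge\sum_e\frac{c_e}{1+d_e}. \tag{15}$$

*In particular, in the $B$-dimensional assignment problem,*

$$E(Z)\ge\frac{n^{B-1}}{n^B-(n-1)^B}\,E(S)>\frac1B\,E(S). \tag{16}$$

*No coefficient in* (15) *can be increased, nor can the first constant in* (16)*, even if the errors are restricted to the family* (4).

PROOF: Order the cells as in Section 2, and let $P$ be the set of cells that are later than all cells conflicting with them. The set $(M\setminus H_r)\cup(P\cap H_r)$ is feasible, so $W(P\cap H_r)\le W(M\cap H_r)$ for every $r$. Lemma 1 gives $Z\ge c(P)$. Since $\Pr(e\in P)=1/(1+d_e)$, formula (15) follows.

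To see that the coefficient of $c_e$ is best possible, put $c_e=1$, give the value $\epsilon$ to the cells conflicting with $e$, and give $0$ to the rest. If $e\notin M$, then $Z\le d_e\epsilon$. If $e\in M$, then $Z=1$ and $Y_e\ge\epsilon Y_f$ for each conflicting cell $f$. Under (4), therefore,

$$\limsup_{\sigma\to\infty}E(Z)\le\frac1{1+d_e}+d_e\epsilon ,$$

and $\epsilon$ is arbitrary.

In the $B$-dimensional array, let two distinct cells conflict when they agree in some coordinate. Every feasible set extends to an assignment, so an assignment with largest observed sum is also a feasible set with largest observed sum. Finally,

$$1+d_e=n^B-(n-1)^B<Bn^{B-1}$$

for every cell. This gives (16) and its sharpness. ∎

When all the errors equal $1$, formula (15) is the weighted Caro–Wei bound [12]. Theorem 4 shows that maximizing the observed weights attains this bound in expectation under every positive exchangeable system of proportional errors. The number of local maxima of a random ordering has been studied in [3] and, for rectangular arrays, in [11], where peaks appear as the pure equilibria of a game with common payoffs.
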